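# Robust Coresets for Polytope Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gärtner and Jaggi showed that a point set of excentricity $E$ has an $\epsilon$-coreset for polytope distance of size $O(m)$, where $m=E/\epsilon$, and that this is tight. We determine what becomes of this bound when an adversary deletes $k$ points after the coreset has been chosen. The surviving coreset must span a solution whose margin is nearly optimal on average over the $K$ worst surviving input points. Thus $K=1$ is the hard margin, and larger $K$ gives the soft margin of the $\nu$-SVM.

For all $k$ and $K$ we find the logarithm of the optimal size, up to a constant factor and an additive $O(\log m\log\log m)$. For the hard margin the size is $\binom{k+m}{k}^{\Theta(1)}$. For the soft margin there is a transition from exponential to polynomial size near $K=k\sqrt m$. A randomized Gilbert algorithm is optimal for $K\le k$. For larger $K$ we improve on its bound by a minimax and conditioning argument. All bounds are independent of the dimension and of the number of points, and extend to two polytopes.

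**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Geometrical problems and computations

**General Terms:** Algorithms, Theory

**Keywords:** Coresets, Polytope Distance, Deletions, Outliers, Reduced Convex Hulls, Support Vector Machines

## 1. INTRODUCTION

**Coresets under Deletions.**

A nearly optimal separating hyperplane can be spanned by very few input points. Building on Clarkson [7], Gärtner and Jaggi [11] proved that the right number is $\Theta(m)$, where $m=E/\epsilon$ and $E$ is the squared ratio of diameter to distance. As this number does not involve the dimension, it applies to Support Vector Machines (SVM) with any kernel.

Such a coreset is fragile. If one of its points is withdrawn or turns out to be mislabeled, the rest may be useless. In fixed dimension one can peel off several layers of extreme points, but the resulting size is exponential in the dimension [2]. The dimension-free coresets lack the closure properties behind peeling. For example, they lose accuracy when merged [19]. We ask how many points must be kept so that any $k$ deletions can be absorbed.

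**Our Contributions and Related Work.**

We measure the margin on the reduced convex hull [4, 8] with parameter $K$, that is, by averaging over the $K$ worst points. Put

$$\bar\theta=\frac{k}{K+\min\{m,\sqrt{km}\}},\qquad \Psi(\theta)=\frac{\theta^2}{1+\theta^2}\,\ln\Big(\theta+\frac1\theta\Big).$$

We prove that, up to a factor $m^{O(\log\log m)}$, the worst-case size of a smallest robust coreset is

$$k\cdot\exp\big(\Theta(m\,\Psi(\bar\theta))\big).$$

The main cases are the following, where $\eta>0$ is any constant.

| Range | Size |
|---|---|
| $K=1$ | $\binom{k+m}{k}^{\Theta(1)}$ |
| $m\le K\le k$ | $k\,(2k/K)^{\Theta(m)}$ |
| $K\ge\max\{2k,\sqrt{km}\}$ | $k\,(K/k)^{\Theta(mk^2/K^2)}$, up to the factor above |
| $K\ge k\,m^{1/2+\eta}$ | $k\,m^{O(1)}$ |

The upper bounds in the last two rows are the heart of the paper. Choosing at random among the best candidates in Gilbert's algorithm [12], as is done in deletion-robust submodular maximization [14], gives the exponent $mk/K$. This bound is polynomial only when $K$ is nearly $km$. We show that the true exponent is quadratic in $k/K$, times a logarithm which is also necessary. This bound is an existence result, and we do not give an efficient construction for it.

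We know of no earlier matching dimension-free bounds. Branching on which points are discarded is classical [16], and it yields the upper bound in the first row. Memory lower bounds for deciding separability after deletions appear in [6]. Algorithms for SVMs with outliers are studied in [10]. The closest quantitative precedents are learning algorithms: for margin $\gamma$, an $\alpha$-approximation of the number of errors can be found in time exponential in $\tilde O(1/(\alpha\gamma)^2)$ [5, 9]. These compute one classifier from the whole input, whereas we need one small subset that spans a classifier for every deletion set. Our proof uses conditioning to remove correlations, an idea from [3, 18], and a dominating distribution in the spirit of sensitivity sampling [15].

**Applications to Machine Learning.**

The bounds tell how many training points must be retained as potential support vectors if $k$ of them may later be removed. They also apply to data that are separable only after discarding outliers. There they give a Helly-type theorem that has both tolerance [17] and no dependence on the dimension [1].

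## 2. CONCEPTS AND DEFINITIONS

### 2.1 Robust Coresets

Let $P\subset\mathbb R^d$ be a finite multiset, where copies count as different elements. Write $\rho(Q)$ for the distance from the origin to $conv(Q)$, with $\rho(\emptyset)=\infty$, and let $v|_x=\langle v,x\rangle/\|x\|$. As in [11], the *excentricity* of $P$ is $\mathrm{diam}(P)^2/\rho(P)^2$.

The *reduced hull* $conv_K(Q)$ consists of the convex combinations of $Q$ with all coefficients at most $1/K$. Equivalently, it is the convex hull of the centroids of the $K$-element subsets of $Q$. Its distance from the origin is $\rho_K(Q)$.

Throughout, $k$ and $K$ are positive integers, $\theta:=k/K$, and $|P|\ge k+K$. A *deletion set* is a set $F\subseteq P$ with $|F|\le k$.

*Definition 1.* A subset $S\subseteq P$ is a *$(k,K,\epsilon)$-coreset* if for every deletion set $F$ there is an $x\in conv(S\setminus F)$ with

$$\|x\|-a|_x\le\epsilon\|x\|\qquad\forall a\in conv_K(P\setminus F).$$

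For $K=1$, this says that $x$ is an $\epsilon$-approximation for $P\setminus F$ in the sense of [11]. As in [19], we do not require $x$ to be the closest point of $conv(S\setminus F)$.

LEMMA 1. *For $F$ and $x$ as in Definition 1, fewer than $K$ points $p\in P\setminus F$ have $p|_x<(1-\epsilon)\|x\|$, and*

$$\rho(P\setminus F)\le\rho(S\setminus F)\le\frac{\rho_K(P\setminus F)}{1-\epsilon}.\tag{1}$$

PROOF. The centroid of $K$ such points would violate the definition. The reduced hull lies in a halfspace at distance $(1-\epsilon)\|x\|$ from the origin, and $\|x\|\ge\rho(S\setminus F)\ge\rho(P\setminus F)$. □

*Definition 2.* Fix $E\ge1$ and $0<\epsilon\le10^{-6}$, and let $m:=E/\epsilon$. Then $\mathrm{size}(k,K)$ is the least number such that every $P$ of excentricity at most $E$, in any dimension, has a $(k,K,\epsilon)$-coreset of at most that size.

Implicit constants are absolute unless indicated. We have not optimized them.

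### 2.2 Two Polytopes

Let $P_1,P_2$ each have at least $k+K$ points. Their excentricity is $(D_1+D_2)^2/\rho^2$, where $D_i$ are the diameters and $\rho$ is the distance between the hulls [11]. A pair of subsets $S_i\subseteq P_i$ is a $(k,K,\epsilon)$-coreset if Definition 1 holds with

$$x\in conv(S_1\setminus F)-conv(S_2\setminus F),\qquad a\in conv_K(P_1\setminus F)-conv_K(P_2\setminus F).$$

## 3. LOWER BOUNDS ON THE SIZE OF ROBUST CORESETS

One construction covers all parameters. We take a simplex and, for every face of a given size, a point opposite to its centroid. The adversary deletes all vertices outside a random face. A small subset is unlikely to contain a point that is nearly opposite to this face.

LEMMA 2. *Let $t,u,b,\mu$ be positive integers with $b\le u$ and $2\mu t\le k$. Put $N=t+u$, and suppose that $\gamma:=t/(uN)\ge600/m$. With $r=\sqrt{\gamma/(100\epsilon)}$, let $P\subset\mathbb R^N\times\mathbb R$ consist of*

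- *$\mu$ copies of $p_i=\big(e_i,\ r-\frac{\gamma}{8r}\big)$ for each $i\in[N]$,*
- *$2(k+K)$ copies of $p_B=\big(-\frac1b\sum_{i\in B}e_i,\ r+\frac{\gamma}{8r}\big)$ for each $b$-subset $B\subseteq[N]$.*

*Let $q$ be the probability that a random $t$-subset of $[N]$ meets a fixed $b$-subset in fewer than $\frac34bt/N$ elements. Then*

*i) $P$ has excentricity at most $E$.*

*ii) For every $B$, the point $(0,r)$ is the midpoint of $p_B$ and the centroid of $\{p_i:i\in B\}$.*

*iii) If $S\subseteq P$ and $|S|\le k/(2q)$, then some deletion set $F$ has $(1-\epsilon)\rho(S\setminus F)>r$. It consists of all copies of $t$ of the $p_i$, together with some copies of points $p_B$.*

PROOF. i) We have $\gamma/(8r)=12.5\,\epsilon r\le r/8$. Hence $\rho(P)\ge7r/8$ and $\mathrm{diam}(P)^2\le4+r^2/16$. Since $4/r^2=400\epsilon/\gamma\le2E/3$, the excentricity is at most $\frac{64}{49}(\frac23E+\frac1{16})<E$.

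ii) This is immediate from the coordinates.

iii) For a $t$-set $Z\subseteq[N]$, call $p_B$ *bad* if $|B\cap Z|<\frac34bt/N$. For random $Z$, the expected number of bad elements of $S$ is at most $q|S|\le k/2$. Fix a $Z$ with at most $k/2$ of them. Let $F$ consist of these elements and all copies of $p_i$, $i\in Z$. Then $|F|\le k$.

Let $U=[N]\setminus Z$, and put

$$w=(c,r),\qquad c=\frac1{4u}\Big(\mathbf 1_U-\frac uN\mathbf 1\Big).$$

Then $\|w\|^2=r^2+\gamma/16$. For $i\in U$ we have $c_i=\gamma/4$, so $\langle w,p_i\rangle=r^2+\gamma/8$. If $p_B$ is not bad, then

$$\langle w,p_B\rangle=r^2+\frac\gamma8-\frac1{4u}\Big(\frac tN-\frac{|B\cap Z|}{b}\Big)\ge r^2+\frac\gamma{16}.$$

Therefore $\rho(S\setminus F)^2\ge\|w\|^2=r^2(1+6.25\,\epsilon)>r^2/(1-\epsilon)^2$. □

THEOREM 3. *For all $k$ and $K$,*

$$\ln\frac{\mathrm{size}(k,K)}{k}\ge\Omega\big(m\Psi(\bar\theta)\big)-O(\ln m).$$

*This holds even for subsets that are only required to satisfy (1).*

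PROOF. We use Lemma 2 with $b=u$ and $2\mu u\ge K$. For the set $F$ in iii), let $U$ be the set of surviving indices. Put weight $1/(2\mu u)$ on every copy of $p_i$, $i\in U$, and weight $1/(2K)$ on $K$ surviving copies of $p_U$. By ii), this shows $\rho_K(P\setminus F)\le r$. So (1) forces $|S|>k/(2q)$.

To bound $q$, let $j=\min\{t,u\}$, and note that $ut/N\le j$. If $p_B$ is bad and $j=t$, then $Z$ meets the complement of $B$ in more than $j/4$ elements. If $p_B$ is bad and $j=u$, then $U$ meets $B$ in more than $j/4$ elements. In both cases a random $j$-set meets a fixed $j$-set in that many elements. Hence

$$q\le2^j(j/N)^{j/4}\le(j/N)^{j/8}\qquad\text{if }N\ge256j.$$

*Case $\bar\theta\le2^{10}$.* Put $\theta'=\min\{\bar\theta,1/256\}$ and $t=\lfloor m\theta'^2/7200\rfloor$. The definition of $\bar\theta$ gives $m\theta'^2\le k$, so $2t\le k$. If $t=0$, then $m\Psi(\bar\theta)=O(\ln m)$, and the trivial bound $|S|>k$ suffices. Otherwise take

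$$\mu=\lfloor k/(2t)\rfloor\ge k/(4t),\qquad u=\lceil2t/\theta'\rceil .$$

Then $2\mu u\ge k/\theta'\ge K$ and $\gamma\ge\theta'^2/(12t)\ge600/m$. We obtain $\ln(1/q)\ge\frac t8\ln(1/\theta')=\Omega(m\Psi(\bar\theta))$.

*Case $\bar\theta>2^{10}$.* Now $k>m$ and $\bar\theta=k/(K+m)$. Take

$$u=\lfloor m/1200\rfloor,\qquad \mu=\lceil K/u\rceil\le(K+m)/u,\qquad t=\lfloor k/(2\mu)\rfloor .$$

Then $t\ge\bar\theta u/4\ge256u$ and $\gamma\ge1/(2u)\ge600/m$. We obtain $\ln(1/q)\ge\frac u8\ln(\bar\theta/4)=\Omega(m\Psi(\bar\theta))$. □

## 4. UPPER BOUNDS: CONSTRUCTING ROBUST CORESETS

Scale $P$ so that its longest vector has norm 1. Then $1\le\rho(P)+\mathrm{diam}(P)$, which gives $\rho(P)^2\ge1/(4E)$. Define

$$\delta:=\frac1{28m},\qquad \mathrm{gap}_F(x):=\max_{a\in conv_K(P\setminus F)}\langle x,x-a\rangle .$$

This function is convex, and it is 3-Lipschitz on the unit ball. As $7\delta\le\epsilon\rho(P)^2$, a set $S$ is a $(k,K,\epsilon)$-coreset provided that

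$$\text{for every deletion set }F,\text{ some }x\in conv(S\setminus F)\text{ has }\mathrm{gap}_F(x)\le7\delta.\tag{2}$$

The lemmas of this section use only that $P$ lies in the unit ball.

### 4.1 Sampling from an Envelope

For a distribution $\lambda$ on $P$, write $x(\lambda)=\sum_p\lambda_pp$.

*Definition 3.* A distribution $\sigma$ on $P$ is an *$s$-envelope* if for every deletion set $F$ there is a distribution $\lambda\le s\sigma$ that vanishes on $F$ and has $\mathrm{gap}_F(x(\lambda))\le4\delta$.

LEMMA 4. *If an $s$-envelope exists, then some $S$ of size $O(ksm^2\ln(sm))$ satisfies (2).*

PROOF. Let $n_0=\lceil4/\delta^2\rceil$. A *batch* consists of $n_1=\lceil4sn_0\rceil$ independent samples from $\sigma$.

Fix $F$ and its $\lambda$, and accept a sample $p$ with probability $\lambda_p/(s\sigma_p)$. Accepted samples have distribution $\lambda$, and the expected waiting time for $n_0$ of them is $sn_0$. Their centroid has expected squared distance at most $1/n_0$ from $x(\lambda)$. Apply Markov's inequality to both quantities. With probability at least $1/2$, the batch contains $n_0$ samples outside $F$ whose centroid is within $\delta$ of $x(\lambda)$. This centroid has gap at most $7\delta$, and we say that the batch *serves* $F$.

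Let $S$ be the union of $M$ independent batches. It suffices to check (2) for $F\subseteq S$, since $\mathrm{gap}_F\le\mathrm{gap}_{F\cap S}$. Such an $F$ is specified by at most $k$ of the $Mn_1$ sample positions. For fixed positions, at least $M-k$ batches are independent of $F$. So the probability that some $F$ is not served is at most

$$(eMn_1/k)^k\,2^{-(M-k)}.$$

This is less than 1 for a suitable $M=O(k\ln n_1)$. □

### 4.2 A Randomized Gilbert Algorithm

ALGORITHM 1. *Given $F$, let $T=\lceil6/\delta\rceil$ and $x_0=0$. For $j=0,\dots,2T-1$, sort $P$ by increasing $\langle x_j,p\rangle$, with a fixed rule for ties. Choose $p_j$ uniformly among the first $K$ points of $P\setminus F$, and set $x_{j+1}=(1-\eta_j)x_j+\eta_jp_j$, where $\eta_j=2/(j+2)$. Return the average of $x_T,\dots,x_{2T-1}$ with weights proportional to $\eta_j$.*

The analysis follows the usual primal-dual argument [7, 11].

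LEMMA 5. *The expected output $\bar x$ of Algorithm 1 has $\mathrm{gap}_F(\bar x)\le4\delta$.*

PROOF. For $j\ge1$, let $h_j=\mathbb E\|x_j\|^2-\rho_K(P\setminus F)^2$ and $g_j=\mathbb E\,\mathrm{gap}_F(x_j)$. Since $\mathbb Ex_j\in conv_K(P\setminus F)$, we have $h_j\ge0$. Testing the gap on the closest point of the reduced hull gives $g_j\ge h_j/2$. Given $x_j$, the mean of $p_j$ attains the maximum in $\mathrm{gap}_F(x_j)$. Hence

$$h_{j+1}\le h_j-2\eta_jg_j+4\eta_j^2\le(1-\eta_j)h_j+4\eta_j^2 .$$

By induction from $h_1\le1$ we get $h_j\le16/(j+2)$. Summing the first inequality over $T\le j<2T$ gives $2\sum\eta_jg_j\le32/T$, while $\sum\eta_j\ge2/3$. By convexity, $\mathrm{gap}_F(\bar x)\le24/T\le4\delta$. □

THEOREM 6. *For all $k$ and $K$,*

$$\mathrm{size}(k,K)\le k\,m^{O(1)}(1+\theta)^{O(m)}\qquad\text{and}\qquad \mathrm{size}(k,K)\le\binom{k+O(m)}{k+1}.$$

PROOF. Consider a reference process that ignores $F$ and chooses $p_j$ uniformly among the first $K+k$ points of $P$. These include the first $K$ points of $P\setminus F$. So every sequence of choices is at most $(1+\theta)^{2T}$ times as likely in Algorithm 1 as in the reference process. By Lemma 5, the expected coefficient vector of the reference output is a $(1+\theta)^{2T}$-envelope. Lemma 4 gives the first bound.

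For the second bound it suffices to treat $K=1$, where the algorithm is deterministic. It can find $p_j$ by asking, in sorted order, whether each point belongs to $F$, skipping points already known to be deleted. Every question is determined by the previous answers, of which at most $k$ are "yes" and fewer than $2T$ are "no". There are fewer than $\binom{k+2T+1}{k+1}$ such answer strings. The set of all points asked about satisfies (2). □

### 4.3 Smaller Coresets by Conditioning

LEMMA 7. *If $\theta\le1/2$, there is an $s$-envelope with*

$$\ln s=O\big(m\theta^2\ln(1/\theta)+\ln m\ln\ln m\big).$$

*If $\theta\le m^{-1/2-\eta}$ for a constant $\eta>0$, one can take $\ln s=O_\eta(\ln m)$.*

The idea is as follows. If no envelope exists, then a random deletion set typically admits an affine function that is positive on the available surviving points but has nonpositive mean. The deleted points carry at most a $\theta$-fraction of the weight. So the function must be about $1/\theta$ times as large in absolute value on them. Learning whether one such point is deleted therefore tells us much about the function, and the gain in variance is quadratic in $1/\theta$. This cannot be repeated often.

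PROOF. Let $s\ge2$ be a number to be fixed at the end.

**Step 1: a random deletion set.** Consider all tuples $(\sigma,(\lambda^F)_F)$ of distributions in which $\lambda^F\le s\sigma$ vanishes on $F$. They form a nonempty compact convex set. We want to minimize over it the maximum of the finitely many convex functions $\langle x(\lambda^F),x(\lambda^F)-a\rangle$, where $a$ is a vertex of $conv_K(P\setminus F)$.

By the minimax theorem, it suffices to make any fixed mixture of these functions at most $4\delta$. They are affine in $a$. So a mixture is described by a random deletion set $F$ and, for each $F$, a point $a=x(\alpha^F)$, where the distribution $\alpha^F\le1/K$ vanishes on $F$.

Choose $\sigma=\mathbb E\,\alpha^F$. Call a distribution *admissible* for $F$ if it is at most $s\sigma$ and vanishes on $F$. Admissible distributions exist for every deletion set, because $\sigma(F)\le\theta\le1/2$. Let $x=x_F$ minimize $g=\langle x,x-a\rangle$ over the points $x(\lambda)$ with $\lambda$ admissible. We must show that $\mathbb Eg\le4\delta$. Suppose not.

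Let

$$\ell(v)=\langle2x-a,v\rangle-\|x\|^2$$

be the tangent of $v\mapsto\langle v,v-a\rangle$ at $x$. Then $|\ell|\le4$ on $P$, and optimality of $x$ gives

$$\sum_p\lambda_p\ell(p)\ge g\qquad\text{for every admissible }\lambda.\tag{3}$$

Since $g\le2$, we have $\Pr[g>2\delta]\ge\delta$. So there is an event $\Omega_0$ of probability at least $\delta^2/2$ on which $g>2\delta$ and $\|x\|^2$ varies by at most $\delta$.

**Step 2: an informative point.** Put $\beta=\delta/14$. Let $\Omega\subseteq\Omega_0$ be any event with

$$\Pr[\Omega]\ge\frac4{\beta s}.\tag{4}$$

In Steps 2 and 3, all expectations and probabilities involving $F$ are conditional on $\Omega$. Define

$$w=\mathbb E\alpha^F,\qquad y=\mathbb Ea=x(w),\qquad \pi_p=\Pr[p\in F],\qquad h=\mathbb E\|x-y\|^2 .$$

Then $w\le\sigma/\Pr[\Omega]$, $\ w_p\le(1-\pi_p)/K$, and $\sum_p\pi_p\le k$. Expanding $\ell$ gives

$$\sum_pw_p\,\mathbb E\ell(p)=\mathbb E\ell(y)=-h.\tag{5}$$

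Let $Q=\{p:\pi_p\le1-\beta\}$. At most $2k$ points lie outside $Q$, and their total $w$-weight is at most $2k\beta/K\le\beta$.

For an outcome $F$ in $\Omega$, put mass $w_p/(1-\pi_p)$ on each $p\in Q\setminus F$. The total mass is at least $1-\beta-\theta\ge1/4$. By (4), this measure is admissible after normalization. Apply (3), multiply by the total mass, and take expectations:

$$\sum_{p\in Q}w_p\,\mathbb E[\ell(p)\mid p\notin F]\ge2\delta\,w(Q)\ge2\delta(1-\beta).\tag{6}$$

For $p\in Q$, let

$$\Delta_p=\mathbb E[\ell(p)\mid p\notin F]-\mathbb E[\ell(p)\mid p\in F],$$

with $\Delta_p=0$ if $\pi_p=0$. Then $|\Delta_p|\le8$ and $\mathbb E[\ell(p)\mid p\notin F]-\mathbb E\ell(p)=\pi_p\Delta_p$.

Subtract (5) from (6). The points outside $Q$ contribute at most $4\beta$, and those with $\pi_p<\beta$ at most $8\beta$. With $Q'=\{p:\beta\le\pi_p\le1-\beta\}$, we are left with

$$\sum_{p\in Q'}w_p\pi_p\Delta_p\ge h+\delta .$$

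On the other hand, $w_p/(1-\pi_p)\le w_p+\pi_p/K$, and hence

$$\sum_{p\in Q'}w_p\pi_p\Big(1+\frac{\theta}{\pi_p(1-\pi_p)}\Big)\le\theta+\theta(1+\theta)\le3\theta .$$

So some $p\in Q'$ satisfies

$$\Delta_p\ge\frac{h+\delta}{3\theta}\Big(1+\frac\theta{\pi_p(1-\pi_p)}\Big)\ge2\delta.\tag{7}$$

The last inequality uses $(1+4\theta)/(3\theta)\ge2$.

**Step 3: a potential.** Let $X=\mathbb Ex$ and $z=y-X$, and define

$$\xi(\Omega)=\|z\|^2-\mathbb E\|x-X\|^2\in[-1,4].$$

The same two terms have sum $h$, so $|\xi(\Omega)|\le h$.

Split $\Omega$ into two parts according to whether the point $p$ from (7) is deleted. Let $X^\pm,z^\pm$ be the values of $X,z$ on the parts. The mean of $2x-a$ is $X-z$, and $\|x\|^2$ varies by at most $\delta$. Therefore

$$\|X^+-X^-\|+\|z^+-z^-\|\ge\Delta_p-\delta\ge\Delta_p/2 .$$

By the law of total variance, the weighted average of $\xi$ over the two parts exceeds $\xi(\Omega)$ by

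$$\pi_p(1-\pi_p)\big(\|z^+-z^-\|^2+\|X^+-X^-\|^2\big)\ge\pi_p(1-\pi_p)\Delta_p^2/8 .$$

Let $q\in[\beta,1-\beta]$ denote the conditional probability of a part. The weighted average of $1-q$ is $2\pi_p(1-\pi_p)$. Thus one part $\Omega'$ has $\xi(\Omega')-\xi(\Omega)\ge(1-q)\Delta_p^2/16$. By (7),

$$\xi(\Omega')-\xi(\Omega)\ge\kappa\,(1-q)\Big(1+\frac\theta q\Big)\big(|\xi(\Omega)|+\delta\big)^2,\qquad\kappa:=\frac1{144\theta^2}.\tag{8}$$

**Step 4: iteration.** Starting from $\Omega_0$, replace $\Omega$ by $\Omega'$ as long as (4) holds. Lemma 12 in the appendix shows that every sequence of steps satisfying (8) has $\sum\ln(1/q)\le L$, where $L$ obeys the bounds claimed for $\ln s$ and does not depend on $s$.

Choose $s=8e^L/(\beta\delta^2)$. Every event reached has probability at least $e^{-L}\delta^2/2=4/(\beta s)$, so the process never stops. But each step adds at least $\beta$ to $\sum\ln(1/q)$, a contradiction. □

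Lemmas 4 and 7 together give our main upper bound.

THEOREM 8. *If $K\ge2k$, then*

$$\mathrm{size}(k,K)\le k\,(K/k)^{O(mk^2/K^2)}\,m^{O(\ln\ln m)}.$$

*If $K\ge k\,m^{1/2+\eta}$, then $\mathrm{size}(k,K)\le k\,m^{O_\eta(1)}$.*

### 4.4 Distance Between Two Polytopes

We cannot simply pass to the Minkowski difference, because one deletion removes many difference vectors. The proofs do carry over, however.

THEOREM 9. *Theorems 3, 6 and 8 also hold for two polytopes.*

PROOF. For the lower bound, let the second class consist of $k+K$ copies of the origin.

For the upper bounds, translate and scale so that both classes lie in the ball of radius $1/2$ about the origin and $\rho^2\ge1/(16E)$. Negate $P_2$, and take $\delta=1/(112m)$. A distribution now means a probability vector on each class. Then $x(\lambda)$ is a sum $x^{(1)}+x^{(2)}$ and lies in the unit ball. In Lemma 4 and in Algorithm 1 we draw from each class separately, and $p_j$ is the sum of the two choices. This changes only constants.

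In Lemma 7, define for $p\in P_i$

$$\ell(p)=\langle2x-a,p\rangle-\tau_i,\qquad\tau_i=\langle2x-a,x^{(i)}\rangle-g/2 .$$

Still $|\ell|\le4$. Varying one class at a time shows that (3) holds for each class with $g/2$ in place of $g$. To derive (6), we normalize in each class and add the two inequalities. Since $\tau_1+\tau_2=\|x\|^2$, equation (5) is unchanged.

We choose $\Omega_0$, now of probability $\Omega(\delta^3)$, so that each $\tau_i$ varies by at most $\delta$. The total $w$-weight is 2, so we take $\beta=\delta/22$ and replace $3\theta$ by $4\theta$. Then $\Delta_p\ge3\delta/2$, hence $\Delta_p-\delta\ge\Delta_p/3$, and (8) holds with $\kappa=1/(576\theta^2)$. Step 4 applies with $s$ larger by a factor $O(1/\delta)$. □

## 5. APPLICATIONS TO MACHINE LEARNING

Hard-margin and $\ell_2$-loss SVMs, with any kernel, are distance problems for one or two polytopes in feature space [11, Table 1]. Passing to reduced hulls gives the $\ell_1$-loss SVMs [4, 8].

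### 5.1 Support Vectors that Survive Deletions

A $(k,K,\epsilon)$-coreset is a pool of potential support vectors. After any $k$ training points are removed, the rest of the pool spans a classifier whose soft margin is at least $1-\epsilon$ times the best hard margin of the remaining data. The coefficients of this classifier may depend on the full training set. The estimate (1) of the margin is computed from the pool alone.

THEOREM 10. (CHARACTERIZATION OF THE SIZE OF ROBUST CORESETS). *For one or two polytopes, and for all $k,K\ge1$,*

$$\Omega\big(m\Psi(\bar\theta)\big)-O(\ln m)\ \le\ \ln\frac{\mathrm{size}(k,K)}k\ \le\ O\big(m\Psi(\bar\theta)+\ln m\ln\ln m\big).$$

PROOF. The lower bound is Theorem 3. For the upper bound, note that changing the argument of $\Psi$ by a factor of at most 2 changes its value by a bounded factor.

If $K\ge\min\{m,\sqrt{km}\}$, then $\bar\theta\le\theta\le2\bar\theta$. Use Theorem 8 for $\theta\le1/2$, and the first bound of Theorem 6 otherwise.

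If $K<\min\{m,\sqrt{km}\}$, use the second bound of Theorem 6. For $k\le m$ its logarithm is $O(k\ln(2m/k))$, and $\bar\theta=\Theta(\sqrt{k/m})$. For $k>m$ its logarithm is $O(m\ln(2k/m))$, and $\bar\theta=\Theta(k/m)$. Both logarithms are $O(m\Psi(\bar\theta))$. Theorem 9 covers two polytopes. □

### 5.2 Separation with Outliers

Let $\rho^{(k)}(P)=\max_{|F|\le k}\rho(P\setminus F)$ be the best margin with $k$ outliers. The set $P$ itself need not be separable from the origin. The next statement says that a small subset can certify that no good classifier with few outliers exists.

COROLLARY 11. *Let $K\ge2k$, and let $P$ lie in the ball of radius $2\sqrt E\,\rho^{(k)}(P)>0$ about the origin. Then some $S\subseteq P$ within the size bounds of Theorem 8 satisfies*

$$\rho^{(k)}(P)\le\rho^{(k)}(S)\le\frac{\rho^{(k+K)}(P)}{1-\epsilon}.$$

*For some such $P$, every $S$ with this property has size at least $\frac k2\exp\big(\Omega(\min\{k,m\theta^2\})\big)$.*

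PROOF. Scale the ball to radius 1, and take $S$ satisfying (2), by Lemmas 4 and 7. Let $F$ attain $\rho^{(k)}(S)$. The corresponding $x$ has $\|x\|^2\ge\rho^{(k)}(S)^2\ge1/(4E)$, so its gap is at most $\epsilon\|x\|^2$. As in Lemma 1, all but $k+K$ points of $P$ have $p|_x\ge(1-\epsilon)\|x\|$.

For the lower bound, let $t=\lfloor\min\{k/2,10^{-6}m\theta^2\}\rfloor$. If $t=0$, the bound $|S|>k$ suffices. Otherwise apply Lemma 2 with $\mu=\lfloor k/(2t)\rfloor$, $b=\lceil8t/\theta\rceil$ and $u=2b$. Then $\gamma\ge\theta^2/(342t)\ge600/m$, and i) implies the condition on the radius.

Since $\mu b\ge2K$, removing $k+K$ points leaves copies of at least $b$ different $p_i$ and of every $p_B$. By ii), $\rho^{(k+K)}(P)\le r$. By iii), $|S|>k/(2q)$. Finally $bt/N\ge t/3$, so Chernoff's bound, which also holds for sampling without replacement [13], gives $q\le e^{-t/96}$. □

For this weaker requirement, which counts outliers instead of averaging over them, the two exponents differ by a factor $\ln(1/\theta)$ in the main range. We leave this gap open, as well as an efficient construction of the envelope in Lemma 7.

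## APPENDIX

## A. THE COST OF CONDITIONING

LEMMA 12. *Let $\theta\le1/2$, $\delta=\Theta(1/m)$, $\beta=\Theta(\delta)$ and $\kappa=\Theta(\theta^{-2})$, with $\delta,\beta\le1/2$. Let $\xi_0,\xi_1,\ldots\in[-1,4]$ and $q_i\in[\beta,1-\beta]$ satisfy*

$$\xi_{i+1}-\xi_i\ge\kappa\chi_iH_i^2,\qquad\text{where }H_i=|\xi_i|+\delta,\quad\chi_i=(1-q_i)(1+\theta/q_i).$$

*Then $\sum_i\ln(1/q_i)=O(m\theta^2\ln(1/\theta)+\ln m\ln\ln m)$. If $\theta\le m^{-1/2-\eta}$, the sum is $O_\eta(\ln m)$.*

PROOF. The sequence $\xi_i$ increases, and $H_i\in[\delta,5]$. We give two estimates.

*First estimate.* Let $T$ be the number of iterations of $H\mapsto H+\kappa H^2$ needed to get from $\delta$ to a value above 5. In terms of $J=\kappa H$, this map is $J\mapsto J+J^2$. While $J\le2$, each iteration lowers $1/J$ by at least $1/3$. Afterwards, $H$ is multiplied successively by at least $2,4,16,\dots$. Hence

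$$T=O(m\theta^2+\ln\ln m).$$

If $\theta\le m^{-1/2-\eta}$, then $J$ starts at $\Omega(m^{2\eta})$, and $T=O_\eta(1)$.

Cut the steps into consecutive blocks with $\sum(1-q_i)\in[1,2)$, and possibly one incomplete block. In at most one block does $\xi$ change sign. In every other complete block $H$ is monotone, and its end values $H<H'$ satisfy $H'\ge H+\kappa H^2$. So there are at most $2T+2$ blocks. By convexity, $\ln(1/q)\le2(1-q)\ln(1/\beta)$ on $[\beta,1]$. It follows that

$$\sum_i\ln(1/q_i)=O(T\ln m).$$

This proves the second claim. It also proves the first claim when $m\theta^2\le\ln^2m$, because then $\ln(1/\theta)=\Omega(\ln m)$.

*Second estimate.* Call step $i$ *long* if $\xi_{i+1}-\xi_i>H_i/2$. Apart from one sign change, a long step halves $H$ while $\xi\le0$, and multiplies it by at least $3/2$ while $\xi\ge0$. So there are $O(\ln m)$ long steps, and they contribute $O(\ln^2m)$ in total.

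Every other step satisfies

$$\chi_i\le\frac9{4\kappa}\int_{\xi_i}^{\xi_{i+1}}\frac{dv}{(|v|+\delta)^2}.$$

The integral over the whole line is $2/\delta$, so these $\chi_i$ sum to $O(m\theta^2)$. Moreover, $\ln(1/q_i)\le3\chi_i\ln(1/\theta)$. For $q_i\ge\theta$ this follows by convexity, and for $q_i<\theta$ it follows from $\ln(1/q_i)\le\ln(1/\theta)+\theta/q_i$. The total is therefore $O(m\theta^2\ln(1/\theta)+\ln^2m)$, which proves the first claim when $m\theta^2>\ln^2m$. □
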